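# Edge Search with Arbitrary Ties Is Harder on Bounded-degree Graphs than on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph search, an algorithm queries edges of a known graph and learns which endpoint is closer to a hidden target, with ties broken arbitrarily. For $n$ nodes and maximum degree $\Delta$, $O(\Delta\log n)$ queries suffice on every graph and $O(\frac{\Delta}{\log\Delta}\log n)$ on trees. Sandrock, Lüderssen, Thiessen, and Gärtner use the first bound to minimize peakless functions and ask whether the second extends to all graphs. We show that it does not: for $\Delta\ge6$ and $n\ge\Delta^3$, deterministic algorithms need $\Omega(\Delta\log n)$ queries on some graphs. Randomized algorithms do attain the tree bound on all graphs if $\log n\le\Delta^{1-\varepsilon}$ for a fixed $\varepsilon>0$, but they too need $\Omega(\Delta\log n)$ queries in the worst case once $n\ge\Delta^\Delta$. The same bounds hold for minimizing the larger class of functions that only have to be peakless along shortest paths from one minimizer.

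**Keywords:** Graph search · Graph function optimization · Query complexity.

## 1 Introduction

We study how many queries it takes to locate the minimum of a function on a graph by comparing adjacent nodes. Sandrock et al. [11] observed that for the peakless functions of Chepoi [2], such a comparison points toward a minimizer. It thus simulates an edge query in graph search, and the search algorithm of Dereniowski et al. [4] finds a minimum with $4\Delta\log n$ function evaluations. On trees, $O(\frac{\Delta}{\log\Delta}\log n)$ edge queries suffice [6], which is optimal [1]. Sandrock et al. [11, Section 5] ask whether this bound holds on general graphs. A positive answer would improve their result by a factor of $\log\Delta$.

We give a negative answer and determine how much of this factor randomization can recover, up to $O(\log\log\Delta)$. Our hard graphs have many edges whose endpoints are equally far from the target, so that misleading answers can hide the informative ones. For graphs with at most $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge6$ and $n\ge\Delta^3$, we prove the following:

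1. On every graph, a randomized algorithm finds the target with $O\big(\frac{\Delta\log n}{\log(2+\Delta/\log n)}\big)$ expected queries.
2. On some graph, deterministic algorithms need $\Omega(\Delta\log n)$ queries. Hence, the algorithm of [4] is worst-case optimal up to a constant factor.
3. On some graph, randomized algorithms need $\Omega\big(\frac{\Delta\log n}{\log(2+\Delta/\log_\Delta n)}\big)$ expected queries, even if they may err with probability $1/3$.

All three bounds also hold for minimizing *radially peakless* functions with exact function values. This class is defined by the one property of peakless functions that the reduction of [11] uses. Our lower bounds therefore limit every argument based on this property alone. They are not lower bounds for the smaller class of peakless functions.

## 2 Preliminaries

All graphs $G=(V,E)$ are connected, undirected, unweighted, and known to the algorithm. They have at most $n$ nodes and maximum degree at most $\Delta$, where $2\le\Delta\le n$. Logarithms are binary unless stated otherwise, and $[k]=\{1,\dots,k\}$. We write $d$ for the shortest-path distance and set
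$$W(u,v)=\{z\in V\mid d(u,z)<d(v,z)\}.$$

In *graph search*, a target $t\in V$ is fixed in advance. Given an edge, the oracle returns an endpoint that is not farther from $t$ than the other one. We call such an answer *legal*. Ties may be broken depending on the earlier queries. Note that $x=t$ if and only if the answer is $x$ for all edges at $x$. A deterministic algorithm with $O(\Delta\log n)$ queries exists for every graph [4].

A function $f:V\to\mathbb R$ is *peakless* if $f(v_i)\le\max(f(v_0),f(v_m))$ for every inner node $v_i$ of every shortest path $(v_0,\dots,v_m)$, with equality only if $f(v_0)=f(v_m)$. We call $f$ *radially peakless* with *center* $t$ if every edge $\{u,v\}$ with $d(u,t)<d(v,t)$ satisfies
$$f(u)<f(v)\quad\text{or}\quad f(u)=f(v)=f(t).$$
If the first alternative always holds, $f$ is *radially increasing*. The center is a minimizer, and every node that is not a minimizer has a neighbor of smaller value. A peakless function is radially peakless with any minimizer $t$ as its center, as a shortest $t$-$v$ path through $u$ shows. The next lemma is the reduction of Sandrock et al. [11] with an added stopping rule.

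**Lemma 1.** *Suppose that an always correct search algorithm for $G$ uses $Q$ queries, deterministically or in expectation. Then radially peakless functions on $G$ can be minimized with $3(Q+\Delta)+1$ queries in the same sense.*

*Proof.* Answer each edge query by evaluating both endpoints and returning one of smallest value. This answer is legal for the center unless both endpoints are minimizers. After every $\Delta$ edge queries, evaluate the neighbors of the best node seen, and return this node if no neighbor is better. If the search ends earlier, evaluate its output and return the best node seen. Also return the best node if the answers fit no target.

The result is always a minimizer. Up to the first illegal answer, the run agrees with a run against a legal oracle, and at most $\Delta$ edge queries follow. Each edge query accounts for at most three evaluations. $\square$

For radially increasing functions, all simulated answers are legal. Hence, a lower bound of $Q$ evaluations for these functions implies a lower bound of $Q/2$ for graph search, also for algorithms that may err.

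## 3 Searching Bounded-degree Graphs

We first prove the randomized upper bound. We then introduce a construction that is shared by both lower bounds, and apply it to deterministic and to randomized algorithms.

### 3.1 A Randomized Upper Bound

**Theorem 1.** *On every graph, graph search and the minimization of radially peakless functions have always correct randomized algorithms whose expected number of queries is*
$$O\left(\frac{\Delta\log n}{\log(2+\Delta/\log n)}\right).$$

We may assume that $K=(\Delta/\ln n)^{1/7}$ exceeds a sufficiently large constant, since otherwise the bound of [4] suffices. We analyze an oracle drawn from a known distribution and measure progress by mutual information, in nats. The *record* of a procedure consists of its queries, their answers, and possibly some of its random choices.

The idea is to walk toward randomly sampled targets as far as the oracle permits. Progress toward the true target tends to persist. Progress toward most samples is lost, because the endpoint of the walk carries only $\log n$ bits about them.

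**Lemma 2.** *Let the oracle be drawn from a known distribution under which $t$ has law $\mu$, with $\mu(x)<1/2$ for all $x\in V$. Then, for some $L\ge1$, there is a procedure with at most $L$ queries whose record $Y$ satisfies*
$$I(t;Y)\ge\frac{L\ln K}{100\Delta}.$$

*Proof.* Suppose first that some edge $\{u,v\}$ has $\mu(W(u,v))\ge\frac1{4\Delta}$ and $\mu(W(v,u))\ge\frac K\Delta$. Query it, and let $\pi$ be the probability of the answer $u$. The information is the average divergence of the law of $Y$ given $t$ from the law of $Y$. The answer is forced on both sets, so
$$I(t;Y)\ge\frac1{4\Delta}\ln\frac1\pi+\frac K\Delta\ln\frac1{1-\pi}\ge\frac{\ln(1/\pi)+4K\pi}{4\Delta}\ge\frac{\ln(4K)}{4\Delta}.$$
This proves the lemma with $L=1$.

Now assume that no such edge exists. A move from $x$ to a neighbor $y$ has *gain* $\mu(W(y,x))$ and *loss* $\mu(W(x,y))$. It changes $\Phi(x)=\sum_z\mu(z)d(x,z)$ by its loss minus its gain. Our assumption gives
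$$\text{gain}\ge\tfrac1{4\Delta}\ \Rightarrow\ \text{loss}<\tfrac K\Delta,\qquad\quad \text{gain}\ge\tfrac K\Delta\ \Rightarrow\ \text{loss}<\tfrac1{4\Delta}.\tag{1}$$
For each $x$, partition $V\setminus\{x\}$ into *cells* $C(x,y)\subseteq W(y,x)$, one for each neighbor $y$. A cell is *large* if its mass is at least $\frac1{4\Delta}$. The large cells at $x$ have total mass at least $1-\frac12-\frac14=\frac14$.

Let $L=\lceil K^3\ln n\rceil$, so that $L\le2\Delta/K^4$. Start at a minimizer $x_0$ of $\Phi$ and do the following for $i=1,\dots,L$:

1. While some move has gain at least $K^2/\Delta$, make the first such move in a fixed order, without a query. These *free* moves decrease $\Phi$, so they end at some node $x_i$.
2. Draw an independent sample $z_i\sim\mu$. If it lies in a large cell $C(x_i,y)$, let $C_i$ be this cell, query $\{x_i,y\}$, and move to $y$ if the answer is $y$. Otherwise, let $C_i=\emptyset$.

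The record $Y$ consists of the sets $C_i$, the queries, and the answers. It determines the walk and its final node $w$. Let $U$ be the union of the sets $W(x,y)$ over all free moves from $x$ to $y$, and define
$$B=W(w,x_0),\qquad A=U\cup\bigcup_{i=1}^L(B\cap C_i).$$

*Claim 1.* $\mathbb E\,\mu(A)\le\frac{10L}{K\Delta}$.

*Proof of Claim 1.* Let $g$ be the total gain of the walk. Since $\Phi(w)\ge\Phi(x_0)$, it is at most the total loss. By (1), each queried move loses at most $K/\Delta$, and each free move loses at most a $\frac1{4K^2}$ fraction of its gain. Hence, $g\le\frac{LK}\Delta+\frac g{4K^2}$, which gives $g\le\frac{2LK}\Delta$. It follows that
$$\mu(U)\le\frac{g}{4K^2}\le\frac L{2K\Delta},\qquad \mu(B)\le g\le\frac4{K^3}.$$

Let $\mathcal B$ be the family of all sets $W(v,x_0)$ of mass at most $4/K^3$. It is independent of the samples, has at most $n$ members, and contains $B$. Let $N_X$ count the indices $i$ with $z_i\in X$. Each $X\in\mathcal B$ satisfies $\mathbb E\,e^{N_X}\le e^{(e-1)L\mu(X)}\le e^{8L/K^3}$. Jensen's inequality yields
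$$\mathbb E\,N_B\le\ln\sum_{X\in\mathcal B}\mathbb E\,e^{N_X}\le\ln n+\frac{8L}{K^3}\le\frac{9L}{K^3}.$$

The walk uses $z_i$ only through $C_i$. Thus, given $Y$ with $C_i\ne\emptyset$, the sample $z_i$ has law $\mu(\cdot\mid C_i)$. No free move is available at $x_i$, so $\mu(C_i)\le K^2/\Delta$. Therefore, $\mu(B\cap C_i)\le\frac{K^2}\Delta\Pr(z_i\in B\mid Y)$, and
$$\mathbb E\,\mu(A)\le\frac L{2K\Delta}+\frac{K^2}\Delta\,\mathbb E\,N_B\le\frac{10L}{K\Delta}.$$

*Claim 2.* If $I(t;Y)\le\frac1{32}$, then $\Pr(t\in A)\ge\frac L{40\Delta}$.

*Proof of Claim 2.* If $t\in C_i$, the move proposed in step $i$ is accepted and decreases the distance to $t$. Queried moves never increase this distance, and free moves increase it only if $t\in U$. Hence, $t\in C_i$ implies $t\in A$.

Let $p=\Pr(t\in\bigcup_iC_i)$. If $t$ and $Y$ were independent, $t$ would lie in a large cell at $x_i$ with probability at least $1/4$. By Pinsker's inequality, the actual probability is at least $1/4-\sqrt{I(t;Y)/2}\ge1/8$. So, with probability at least $1/8-p$, the target lies in a large cell at $x_i$ and in none of $C_1,\dots,C_{i-1}$. The fresh sample $z_i$ then selects this cell with probability at least $\frac1{4\Delta}$. Summing over the first index $i$ with $t\in C_i$ gives $p\ge\frac L{4\Delta}(\frac18-p)$. As $L\le\Delta$, the claim follows.

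We can now finish the proof. If $I(t;Y)>\frac1{32}$, the lemma holds because $L\le2\Delta/K^4$. Otherwise, consider the distribution
$$\mu_Y(z)=\mu(z)\,\frac{1+\sqrt K\,\mathbf 1[z\in A]}{1+\sqrt K\,\mu(A)}.$$
The conditional entropy of $t$ given $Y$ is at most $-\mathbb E\ln\mu_Y(t)$. For large $K$, the two claims give
$$I(t;Y)\ge\Pr(t\in A)\ln(1+\sqrt K)-\sqrt K\,\mathbb E\,\mu(A)\ge\frac L\Delta\left(\frac{\ln K}{80}-\frac{10}{\sqrt K}\right)\ge\frac{L\ln K}{100\Delta}.\qquad\square$$

*Proof of Theorem 1.* An algorithm can reuse earlier answers, so it never needs to repeat an edge. There are then finitely many correct deterministic algorithms and finitely many deterministic oracles, each consisting of a target and a tie-breaking rule. By the minimax principle [12], it suffices to bound the expected cost for every known distribution of oracles. After a history of probability zero, we query all edges, which keeps the algorithm correct.

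We proceed in rounds. Let $\mu$ be the law of $t$ given all earlier records. If $\mu(x)\ge1/2$ for some $x$, we query all edges at $x$ and stop if $x=t$. The expected number of such rounds is at most two. Otherwise, we apply Lemma 2.

The entropy of $\mu$ is initially at most $\ln n$, and its expected decrease in a round is the information of that round. Thus, the expected number of queries is at most
$$2\Delta+\frac{100\Delta\ln n}{\ln K}=2\Delta+\frac{700\Delta\ln n}{\ln(\Delta/\ln n)}.$$
Lemma 1 transfers the bound to radially peakless functions. The additive $O(\Delta)$ terms are absorbed because $\Delta\le n$. $\square$

### 3.2 Hard Graphs from Gadgets

The known lower bounds use complete trees [1, 11]. We replace each inner node of such a tree by a graph in which the correct child is harder to find.

A *gadget* is a connected graph $\Gamma$ whose nodes are partitioned into a *core* $H$ and *funnels* $F_1,\dots,F_m$, where $m\ge2$. It has an *entry* in $H$ and an *exit* $a_s\in F_s$ for each $s$. The *level* $\lambda(z)$ of a node is its distance from $H$. We require that every edge not contained in $H$ has the form $\{u,v\}$ with $v\in F_s$, $u\in F_s\cup H$, $\lambda(v)=\lambda(u)+1$, and
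$$d(v,a_s)\le d(u,a_s),\qquad d(v,a_{s'})\ge d(u,a_{s'})\quad\text{for all }s'\ne s.\tag{2}$$
A function on $H$ *fits* $s$ if $f(u)<f(v)$ for all core edges $\{u,v\}$ with $d(u,a_s)<d(v,a_s)$.

Let $G_0$ be a single node, which is its entry. To build $G_h$, take $\Gamma$ and join each exit $a_s$ by an edge to the entry of a new copy $G^s$ of $G_{h-1}$. The entry of $G_h$ is that of $\Gamma$, and *branch* $s$ is $F_s\cup G^s$. The maximum degree of $G_h$ exceeds that of $\Gamma$ by at most one. For $h\ge1$, its number of nodes is
$$|G_h|=|\Gamma|(1+m+\dots+m^{h-1})+m^h\le3|\Gamma|m^{h-1}.\tag{3}$$

**Lemma 3.** *Let $f$ be a function on $G_h$ such that all values in each of the following blocks are smaller than all values in the next:*

1. *the copy $G^s$, on which $f$ is radially increasing with center $t$;*
2. *the funnel $F_s$, in which nodes of higher level have smaller values;*
3. *the core $H$, on which $f$ fits $s$;*
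4. *the union of all other branches, in which nodes closer to $H$ have smaller values.*

*Then $f$ is radially increasing with center $t$.*

*Proof.* The copies are attached by bridges. Hence, distances within $\Gamma$ and within each copy are unchanged, and $d(z,t)=d(z,a_s)+d(a_s,t)$ for $z\in\Gamma$. The required inequality holds on core edges since $f$ fits $s$, and on the other edges of $\Gamma$ by (2). It holds on $G^s$ and its bridge by the choice of the first block. From any other copy, all paths to $t$ or $H$ use its bridge. So, on this copy and its bridge, an endpoint that is closer to $t$ is also closer to $H$. $\square$

### 3.3 Deterministic Query Complexity

**Theorem 2.** *For all $\Delta\ge6$ and $n\ge\Delta^3$, there is a graph with at most $n$ nodes and maximum degree at most $\Delta$ on which every deterministic algorithm needs $\Omega(\Delta\log n)$ queries in the worst case. This holds both for minimizing radially increasing functions and for graph search.*

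We construct a gadget with $O(k^2)$ nodes and degree $O(k)$ that withstands
$$Q=\lfloor\tfrac14k\log k\rfloor$$
queries. Its core is the undirected Kautz graph: the nodes are the pairs $(i,j)$ of distinct elements of $\{0,\dots,k\}$, and $(i,j)$ is adjacent to all nodes of the form $(j,l)$ or $(l,i)$. *Row* $R_i$ consists of the $k$ nodes with first entry $i$. A *transversal* contains exactly one node from each row. We call $Z\subseteq H$ *sparse* if $|Z|\le Q$ and $|Z\cap R_i|\le k/2$ for all $i$.

**Lemma 4.** *For sufficiently large $k$, there are transversals $S_1,\dots,S_{k^2}$ such that each core node lies in at most $2k$ of them, and each sparse set is disjoint from at least $Q+2$ of them.*

*Proof.* Choose the transversals independently and uniformly. By the Chernoff bound, a given node lies in more than $2k$ of them with probability at most $e^{-k/3}$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, one transversal avoids a given sparse set $Z$ with probability
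$$\prod_i\left(1-\frac{|Z\cap R_i|}k\right)\ge4^{-Q/k}\ge k^{-1/2}.$$
Thus, fewer than $k^{3/2}/2$ transversals avoid $Z$ with probability at most $\exp(-k^{3/2}/8)$. There are $\exp(O(k\log^2k))$ sparse sets, and $k^{3/2}/2\ge Q+2$. A union bound completes the proof. $\square$

The funnel $F_s$ is a single node $a_s$ with neighborhood $S_s$, and the entry is any core node. Since $(i,j)$ is adjacent to all of $R_j$, every core node has a neighbor in every transversal. Hence, a core node is at distance one from $a_s$ if it lies in $S_s$, and at distance two otherwise. Distinct exits are at distance at least two, so (2) holds. The gadget has at most $3k^2$ nodes and maximum degree at most $4k$.

**Lemma 5.** *For sufficiently large $k$ and all $h\ge1$, an adversary can answer $hQ$ value queries on $G_h$ such that two radially increasing functions with different centers agree with all answers.*

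*Proof.* We may assume that no node is queried twice. A row is *heavy* once at least $k/4$ of its nodes have been queried. For $\tau\le Q$, the adversary answers the $\tau$-th query as follows:

- A core node $(i,j)$ gets the value $-\tau$ if, before this query, $R_i$ is heavy and $R_j$ is not. Otherwise, it gets the value $\tau$.
- A node $z$ outside the core gets the value $Q+1+d(z,H)$.

After $Q$ queries, let $Z$ be the set of queried core nodes that have a queried core neighbor of smaller value.

*Claim.* The set $Z$ is sparse.

*Proof of Claim.* Suppose that $(i,j)$ is queried when $R_i$ is already heavy, and that $R_j$ does not become heavy within the $Q$ queries. Then $(i,j)$ gets a negative value below all earlier values. A neighbor $(j,l)$ queried later gets a positive value because $R_j$ is not heavy. A neighbor $(l,i)$ queried later gets a positive value because $R_i$ is heavy. Hence, $(i,j)\notin Z$. At most $4Q/k\le\log k$ rows become heavy, so $|Z\cap R_i|\le\lceil k/4\rceil+\log k\le k/2$. Since $|Z|\le Q$, this proves the claim.

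By Lemma 4, there are two indices $s$ such that $S_s\cap Z=\emptyset$ and branch $s$ contains no queried node. For either index, give the unqueried core nodes the value $-(Q+1)$ if they lie in $S_s$, and $Q+1$ otherwise. Every node of $S_s$ now has a smaller value than its core neighbors outside $S_s$. If both nodes were queried, this follows from $S_s\cap Z=\emptyset$ and the distinctness of the answers. Otherwise, it follows from the new values. Thus, the function fits $s$.

Set $f(a_s)=-(Q+2)$, and set $f(z)=Q+1+d(z,H)$ on the other branches. By Lemma 3, any radially increasing function on $G^s$ with values below $-(Q+2)$ completes $f$ to a radially increasing function on $G_h$.

For $h=1$, the two indices give the two functions. For $h>1$, fix one index and answer further queries outside $G^s$ according to $f$. Within $G^s$, use the adversary for $G_{h-1}$, composed with an increasing map from $\mathbb R$ to $(-\infty,-Q-2)$. The lemma follows by induction. $\square$

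*Proof of Theorem 2.* If $\Delta$ is bounded by a constant, the statement follows from Theorem 3 below. Otherwise, let $k=\lfloor(\Delta-1)/4\rfloor$ and $h=\lfloor\frac12\log_\Delta n\rfloor\ge1$. Then $G_h$ has maximum degree at most $4k+1\le\Delta$, and (3) gives $|G_h|\le9k^{2h}\le\Delta^{2h}\le n$. By Lemma 5, every algorithm needs more than $hQ=\Omega(\Delta\log n)$ queries. $\square$

### 3.4 Randomized Query Complexity

For $n=\Delta^3$, Theorems 1 and 2 separate randomized from deterministic algorithms by a factor of order $\log\Delta$. This advantage disappears on large graphs.

**Theorem 3.** *For all $\Delta\ge6$ and $n\ge\Delta^3$, there is a graph with at most $n$ nodes and maximum degree at most $\Delta$ on which every randomized algorithm with success probability at least $2/3$ needs*
$$\Omega\left(\frac{\Delta\log n}{\log(2+\Delta/\log_\Delta n)}\right)$$
*expected queries on some input. This holds both for minimizing radially increasing functions and for graph search.*

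The gadget combines $r$ independent tree searches. Only one of them leads to the target, and the algorithm has to finish a search to learn whether it was the right one.

Let $r,k\ge1$ and $q\ge2$. Let $T$ be the complete $q$-ary tree whose nodes are the words of length at most $k$ over $[q]$. The core $H$ is the Cartesian product of $r$ copies of $T$, so a core edge changes one coordinate along an edge of $T$. The entry is any core node. There is one funnel for each pair $s=(j,b)$ of an index $j\in[r]$ and a leaf $b$ of $T$. Let
$$S_s=\{x\in H\mid x_j=b\}.$$
This set is connected and has $N=|T|^{r-1}$ nodes. A depth-first traversal of a spanning tree of $S_s$ gives a walk $(w_1,\dots,w_M)$ with $M=2N-1$. It visits each node of $S_s$ at least once and at most $(r-1)(q+1)+1$ times.

The funnel $F_s$ has a *port* for each $x\in S_s$ and a node for each non-empty interval $J\subseteq[M]$. The port of $x$ is adjacent to $x$ and to all intervals $\{i\}$ with $w_i=x$. An interval with at least two elements is adjacent to the two intervals obtained by removing one of its endpoints. The exit $a_s$ is the interval $[M]$. Thus, ports have level one, $J$ has level $|J|+1$, and $|F_s|=2N^2$. The resulting graph $\Gamma$ has maximum degree at most $r(q+2)$.

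**Lemma 6.** *The graph $\Gamma$ is a gadget. For $s=(j,b)$ and $x\in H$, we have $d(x,a_s)=M+1+d_T(x_j,b)$.*

*Proof.* Let $\sigma(z)=\{x\}$ if $z$ is a core node $x$ or one of its ports. For an interval, let $\sigma(J)=\{w_i\mid i\in J\}$, using the walk of its funnel. Define
$$g_s(z)=\begin{cases}M+1-\lambda(z)&\text{if }z\in F_s,\\ M+1+\lambda(z)+d_H(\sigma(z),S_s)&\text{otherwise,}\end{cases}$$
where $d_H$ denotes the smallest distance in $H$ between two sets.

Consider an edge $\{u,v\}$ with $v$ in a funnel other than $F_s$ and $\lambda(v)=\lambda(u)+1$. Then $\sigma(u)\subseteq\sigma(v)$, and every node of $\sigma(v)$ is within distance one of $\sigma(u)$ in $H$. Hence,
$$g_s(v)-g_s(u)\in\{0,1\}.\tag{4}$$
Along core edges and edges that meet $F_s$, the function $g_s$ also changes by at most one.

Moreover, every $z\ne a_s$ has a neighbor with a smaller value of $g_s$. In $F_s\cup S_s$, move one level up within or into $F_s$. In the rest of the core, move toward $S_s$. In another funnel, move down to a neighbor $u$ such that $\sigma(u)$ contains a node of $\sigma(z)$ closest to $S_s$. As $g_s(a_s)=0$, we conclude that $g_s=d(\cdot,a_s)$. This gives the distance formula, and (2) follows from the definition of $g_s$ and (4). $\square$

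We now define a random linear order on $G_h$. For a leaf $b$, let $\prec_b$ order the words in $T$ by decreasing length of their common prefix with $b$, then by increasing length, and then alphabetically. On each edge of $T$, the endpoint closer to $b$ comes first.

Choose independent uniform leaves $b_1,\dots,b_r$ and an independent uniform index $j^*\in[r]$. Order two core nodes by applying $\prec_{b_j}$ to the first coordinate $j$ in which they differ. This order does not depend on $j^*$, and by Lemma 6 it fits $s=(j^*,b_{j^*})$. Arrange the blocks as in Lemma 3, breaking ties in blocks 2 and 4 by a fixed numbering. Order $G^s$ recursively with fresh random choices. We call the $h$ steps of this recursion *stages*. Every function that induces the resulting order is radially increasing.

An algorithm is *ranking-based* if it only learns the relative order of the nodes it has queried.

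**Lemma 7.** *If a ranking-based algorithm queries the center of this random order with probability at least $1/2$, it makes at least $hk(r+1)(q-1)/16$ queries in expectation.*

*Proof.* Each stage has $rk+1$ independent hidden variables: the letters of $b_1,\dots,b_r$ and the index $j^*$. We simulate the algorithm using *tests*, which ask whether one variable has one given value. We never repeat a test, and we stop testing a variable after a positive test.

A *prefix check* decides whether a word is a prefix of $b_j$ by going through its letters until the first mismatch. A *branch check* for $(j,b)$ first checks whether $b=b_j$ in this way. Only if this succeeds does it check whether $j^*=j$. A successful check causes no negative test, and an unsuccessful one causes at most one.

*Claim 1.* Each query can be simulated with at most two negative tests.

*Proof of Claim 1.* Let $z$ be the queried node, and start at the first stage. If $z$ lies in a branch, check this branch. If the check fails, $z$ belongs to block 4. If it succeeds, either $z$ belongs to block 2 or we continue at the next stage. Unless $z$ is the center, this determines the stage and block of $z$. The orders between blocks and within blocks 2 and 4 are known. It remains to treat the case that $z$ lies in the core of the current stage, in which no negative test has occurred yet.

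Store the queried nodes $x$ of this core in a trie, encoded as $x_1\#x_2\#\cdots x_r\#$. A trie edge labeled by a letter completes a prefix of some coordinate $x_j$. Its *question* is whether this word is a prefix of $b_j$. We maintain the answers for all such edges that leave a trie node with at least two children. Inserting $z$ adds at most two questions, and hence at most two negative tests.

These answers determine the order of any two stored nodes $x$ and $y$. Their encodings split within the first coordinate $j$ in which they differ. If one of the two trie edges at the split has a positive answer, its node comes first. Otherwise, $x_j$ and $y_j$ have equally long common prefixes with $b_j$, and the fixed tie-breaking rule applies. This proves the claim.

*Claim 2.* Suppose that a hidden variable with $c$ possible values receives a positive test with probability $p$. Then it receives at least $p(c-1)/2$ negative tests in expectation.

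*Proof of Claim 2.* Fix all other variables and the coins of the algorithm. The simulation then tests a fixed list of $\tau\le c$ distinct values for this variable, until a test is positive. A positive test occurs with probability $\tau/c$, and the expected number of negative tests is
$$\frac1c\left(\frac{\tau(\tau-1)}2+(c-\tau)\tau\right)\ge\frac\tau c\cdot\frac{c-1}2.$$
Averaging proves the claim.

If the center is queried, the index $j^*$ of every stage receives a positive test. By Claim 2, each such index receives at least $(r+1)/4$ tests in expectation, counting the positive one. A test of $j^*=j$ is preceded by positive tests of all $k$ letters of $b_j$. Thus, at least $hk(r+1)/4$ letters receive a positive test in expectation. Applying Claim 2 to the letters gives at least $hk(r+1)(q-1)/8$ expected negative tests. The lemma follows from Claim 1. $\square$

*Proof of Theorem 3.* Consider an algorithm that minimizes radially increasing functions on $G_h$ with probability at least $2/3$ and with at most $R$ expected queries. We let it query its output and assume that it repeats no query. We first make it ranking-based, following the Ramsey argument of Moran et al. [9].

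Let $\nu=|G_h|$ and $\delta>0$. Each history determines a distribution over $\nu+1$ actions, namely querying a node or stopping. For impossible histories, we let the algorithm stop. For $i\le\nu$, color each $i$-element set $X\subset\mathbb N$ by the following table. For every sequence of $i$ distinct nodes and every ranking of them, the table lists the action probabilities after observing the values $X$ in this ranking, rounded down to multiples of $\delta$.

There are finitely many colors. By Ramsey's theorem, there are $y_1<\dots<y_\nu$ such that any two subsets of equal size have the same color. The ranking-based algorithm acts after $i$ queries as if it had seen $y_1,\dots,y_i$ in the observed ranking. On a function with the values $y_1,\dots,y_\nu$, the two runs can be coupled to agree with probability at least $1-(\nu+1)^2\delta$. For small $\delta$, the new algorithm therefore queries the center with probability at least $1/2$ and makes at most $R+2$ expected queries.

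Lemma 7 gives $R\ge hk(r+1)(q-1)/16-2$. Also, $R\ge1/3$, as there are at least two possible centers. Hence, $R=\Omega(hkrq)$.

It remains to choose the parameters. Let
$$h=\left\lfloor\frac{\log_\Delta n+3}6\right\rfloor,\quad r=\min\left(h,\left\lfloor\frac\Delta6\right\rfloor\right),\quad q=\left\lfloor\frac\Delta{3r}\right\rfloor,\quad k=\lceil\log_q\Delta\rceil.$$
Then $h,r\ge1$ and $q\ge2$, and $G_h$ has maximum degree at most $r(q+2)+1\le3rq\le\Delta$. From $q^k\le q\Delta$ we get $m=rq^k\le\Delta^2/3$ and $|T|\le2q^k\le\Delta^2$. Therefore,
$$|\Gamma|=|T|^r+2m|T|^{2r-2}\le2\Delta^{4r-2},$$
and (3) gives $|G_h|\le6\Delta^{4r+2h-4}\le\Delta^{6h-3}\le n$. Finally, $h=\Theta(\log_\Delta n)$ and $rq=\Theta(\Delta)$, so $R=\Omega(\Delta\log n/\log q)$. The theorem follows since $q=O(1+\Delta/\log_\Delta n)$. $\square$

The three theorems and the upper bound of [4] combine as follows:

**Corollary 1.** *Let $\Delta\ge6$ and $n\ge\Delta^3$. For both graph search and radially peakless minimization, the worst-case query complexity over graphs with at most $n$ nodes and maximum degree at most $\Delta$ is*

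1. *$\Theta(\Delta\log n)$ for deterministic algorithms;*
2. *$\Theta(\frac\Delta{\log\Delta}\log n)$ for randomized algorithms if $\log n\le\Delta^{1-\varepsilon}$ for a fixed $\varepsilon>0$;*
3. *$\omega(\frac\Delta{\log\Delta}\log n)$ for randomized algorithms if $\Delta\to\infty$ and $\log n\ge\Delta^{1-o(1)}$;*
4. *$\Theta(\Delta\log n)$ for randomized algorithms if $n\ge\Delta^\Delta$.*

## 4 Related Work

Our results draw on work about searching for a target in a graph and on work about black-box optimization.

*Graph search.* Ben-Asher and Farchi [1] proved that trees can require $\Omega(\frac\Delta{\log\Delta}\log n)$ edge queries. Emamjomeh-Zadeh et al. [6] matched this bound on trees. They also introduced the use of the median, our starting node $x_0$, for search with node queries on general graphs. Dereniowski et al. [4] extended this approach to edge queries.

The closest lower bound beyond trees is due to Dereniowski, Gordinowicz, and Prałat [3]. In random graphs, they find targets at maximum distance from all queried nodes, so that every query is a tie. The gadget for Theorem 2 exploits ties in a similar way. Under the hypotheses of their Theorem 3.2, however, the lower bound is at most of the order of the average degree. We are not aware of an earlier lower bound that exceeds the tree bound asymptotically, or of an earlier randomized improvement on $O(\Delta\log n)$ for general graphs.

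*Black-box optimization.* Sandrock et al. [11] initiated the study of the query complexity of peakless functions and connected it to graph search. Radially peakless functions relate to peakless functions as star-convex functions [7] relate to convex ones. On the hypercube, radially increasing functions are, up to sign, the generalized strictly monotone functions of Doerr and Winzen [5]. Their linear ranking-based lower bound for binary-value functions concerns a hidden lexicographic order. Lemma 7 uses such an order on a product of trees.

The adversary of Lemma 5 is in the spirit of adversaries for local search [8]. Sampling from the posterior and accounting for progress by mutual information, as in Lemma 2, are familiar from the analysis of Thompson sampling [10].

## 5 Future Work

The randomized bounds of Theorems 1 and 3 differ by a factor of $O(\log\log\Delta)$. They match up to a constant if $\log n\le\Delta/\log\Delta$ or $\log n\ge\Delta\log\Delta$. We do not know the exact order for all values in between, for example for $n=2^\Delta$.

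Theorem 1 uses the minimax principle and only bounds the number of queries. It would be useful to attain the same bound with an algorithm that runs in polynomial time.

## 6 Conclusion

We showed that the query bound for trees does not extend to graph search on general graphs with arbitrary ties. For $\Delta\ge6$ and $n\ge\Delta^3$, the deterministic worst-case complexity is $\Theta(\Delta\log n)$. Hence, substituting a better deterministic search bound for general graphs cannot improve the result of Sandrock et al. by more than a constant factor. Randomization saves a factor of order $\log\Delta$ when $\log n\le\Delta^{1-\varepsilon}$, and at most a constant factor in the worst case once $n\ge\Delta^\Delta$.
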